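# SHARP RESIDUAL BOUNDS FOR A VISCOSITY METHOD WITH JUMPING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Shang and Su finds a common solution of an equilibrium problem, a variational inequality and a fixed point problem in a Hilbert space. Their theorem requires the increments of the step sizes and resolvent parameters to tend to zero. We keep these parameters in compact ranges and let them jump on a prescribed set $E$ of indices.

When the viscosity weights and the other increments are at most $1/n$, we determine the worst-case residual of the $N$th iterate for every $E$, up to a factor $N^{o(1)}$. The worst case is over all normalized problems and all such parameters. For example, the optimal exponent is $1/16$ for jumps at the squares and $1/32$ for jumps at the numbers $2^i+2^j$, while jumps at the numbers $2^i-2^j$ admit no rate at all.

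When the weights and the other increments merely tend to zero, we find the exact sparsity threshold. Let $\omega\ge1$ be integer-valued. Every set with at most $\omega(T)$ elements among any $T$ consecutive indices admits a problem-independent rate if and only if $\log_2\log T-\omega(T)$ is unbounded above. All the lower bounds come from finite-dimensional linear problems.

*AMS Mathematics Subject Classification:* 47H05; 47H09; 47J25.

*Key words and phrases:* Viscosity approximation; equilibrium problem; variational inequality; asymptotic regularity; lower bound

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the projection onto $C$. We are given a nonexpansive mapping $S:C\to H$ and an $\alpha$-inverse-strongly monotone mapping $A:C\to H$, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
We are also given a bifunction $F:C\times C\to\mathbf R$ such that, for all $x,y,z\in C$:

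(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The set of common solutions,
$$\Omega=\{z\in C:\ Sz=z,\ \langle Az,y-z\rangle\ge0,\ F(z,y)\ge0\ \text{ for all }y\in C\},$$
is assumed to be nonempty. For $r>0$ and $x\in H$, exactly one point $u=T_rx\in C$ satisfies $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and its fixed points are the equilibria of $F$; see [4].

Building on Iiduka and Takahashi [7] and Takahashi and Takahashi [15], Shang and Su [12] studied the scheme
$$u_n=T_{r_n}x_n,\quad w_n=P_C(u_n-\lambda_nAu_n),\quad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSw_n,\tag{1.1}$$
where $f$ is a contraction and $\alpha_n+\beta_n+\gamma_n=1$. Their strong convergence theorem assumes bounds on $\beta_n,\lambda_n,r_n$, the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and
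$$\delta_n:=|\lambda_n-\lambda_{n-1}|+|r_n-r_{n-1}|\to0.\tag{1.2}$$
They use (1.2), with a lemma of Suzuki [14], to show that the residuals $x_n-u_n$, $u_n-w_n$ and $w_n-Sw_n$ tend to zero.

Later work went in two directions. On the one hand, strong convergence of schemes of this type can be proved without any condition on $\delta_n$; see [1, 10, 13]. On the other hand, problem-independent rates are known for regular parameters. Leuştean and Pinto [9] obtained residuals of order $n^{-1/2}$ for two fixed mappings and particular weights. Cheval [3] and Firmino and Leuştean [5] obtained rates for variable parameters with summable increments. These estimates do not cover infinitely many jumps of a fixed size.

In this paper we ask how far (1.2) can be weakened if a problem-independent rate is to survive. We allow (1.2) to fail on an arbitrary set $E$. When $\alpha_n$ and the increments outside $E$ are at most $1/n$, Theorem 3.1 expresses the worst-case residual, within a factor $N^{o(1)}$, by a nested-radical formula in the gaps of $E$. Theorem 3.2 determines exactly which bounds on the counting function of $E$ guarantee a rate. Section 4 computes several optimal exponents.

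The upper bound uses a nonlinear analogue of Peetre's $K$-functional [2]. The examples pass a vector along an orthonormal sequence, an idea familiar from work of Paszkiewicz [11] and Kopecká and Müller [8] on products of projections. The threshold in Theorem 3.2 has the form of Herschfeld's test for infinite radicals [6].

## 2. Preliminaries

Fix $\tau\in(0,1/4]$ and a compact rectangle $\Pi\subset(0,2\alpha)\times(0,\infty)$ with nonempty interior. We always assume
$$\alpha_n\ge0,\qquad\beta_n,\gamma_n\ge\tau,\qquad\alpha_n+\beta_n+\gamma_n=1,\qquad p_n:=(\lambda_n,r_n)\in\Pi.\tag{2.1}$$
The letters $K,\kappa$ denote positive constants that depend only on $\alpha,\tau,\Pi$ and may change from line to line.

A *problem* consists of $H,C,S,A,F,f,x_1$. It is *normalized* if, for some $z\in\Omega$, the closed unit ball centered at $z$ contains $x_1$ and is invariant under $f$. All iterates then stay in this ball. Every problem can be normalized by scaling, and we consider only normalized problems.

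For $p=(\lambda,r)\in\Pi$ and $x\in H$, put $u=T_rx$, $w=P_C(u-\lambda Au)$ and
$$U_px=Sw,\qquad\xi_p(x)=(x-u,\ u-w,\ w-Sw)\in H^3,\qquad\rho(x)=\sup_{p\in\Pi}\|\xi_p(x)\|.$$
We call $\rho$ the *residual*. It vanishes exactly on $\Omega$. The three components of $\xi_p(x)$ add up to $x-U_px$.

**Lemma 2.1.** *Let $p,q\in\Pi$, $\gamma\in[\tau,1-\tau]$ and $V=(1-\gamma)I+\gamma U_p$. Then*
$$\|\xi_q(x)-\xi_p(x)\|\le K|p-q|\,\|\xi_p(x)\|,\tag{2.2}$$
$$\|Vx-Vy\|^2\le\|x-y\|^2-\kappa\|\xi_p(x)-\xi_p(y)\|^2.\tag{2.3}$$
*In particular, $\rho$ is $K$-Lipschitz and $\rho(x)\le K\|\xi_p(x)\|$ for every $p\in\Pi$.*

*Proof.* Adding the inequalities that define $T_rx$ and $T_{r'}x$, and using (A2), gives
$$\|T_{r'}x-T_rx\|\le|r'/r-1|\,\|x-T_rx\|.$$
For fixed $u$, the same estimate applies to $\lambda\mapsto P_C(u-\lambda Au)$, which is the resolvent at $u$ of the bifunction $(x,y)\mapsto\langle Au,y-x\rangle$. Since $S$ and $P_C(I-\lambda A)$ are nonexpansive, (2.2) follows.

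Let $\Delta$ denote the difference between the quantities computed from $x$ and from $y$. Inverse strong monotonicity gives $-\langle\Delta w,\Delta(Au)\rangle\le\|\Delta u-\Delta w\|^2/(4\alpha)$. Since $T_r$ and $P_C$ are firmly nonexpansive,
$$\|\Delta u\|^2\le\|\Delta x\|^2-\|\Delta x-\Delta u\|^2,\qquad
\|\Delta w\|^2\le\|\Delta u\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|\Delta u-\Delta w\|^2.$$
These inequalities and the identity
$$\|Vx-Vy\|^2=(1-\gamma)\|\Delta x\|^2+\gamma\|\Delta(Sw)\|^2-\gamma(1-\gamma)\|\Delta x-\Delta(Sw)\|^2$$
give (2.3). □

For the next two lemmas, fix $E\subset\mathbf N$, an integer $T\ge2$, and an interval $\mathcal I$ of indices, of length at most $T$, such that
$$\alpha_j\le2/T\quad(j\in\mathcal I),\qquad\delta_j\le2/T\quad(j\in\mathcal I\setminus E).\tag{2.4}$$
Write (1.1) as $x_{j+1}=V_jx_j+h_j$, where $V_j=(1-\gamma_j)I+\gamma_jU_{p_j}$ and $h_j=\alpha_j(f(x_j)-x_j)$. Then $\|h_j\|\le4/T$ on $\mathcal I$.

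An interval $[s,t]\subset\mathcal I$ with $s<t$ is *quiet* if $(s,t)\cap E=\emptyset$. A *companion* on it is a sequence satisfying $\|y_s-x_s\|\le3$ and $y_{j+1}=V_jy_j+h_j$. Thus $x$ is itself a companion. Put
$$q_j=p_{\min(j,t-1)},\qquad\xi_j(y)=\xi_{q_j}(y_j),\qquad d_j(y)=\|U_{q_j}y_j-y_j\|.$$
By (2.3), any two companions satisfy
$$\|y_t-y'_t\|^2+\kappa\sum_{j=s}^{t-1}\|\xi_j(y)-\xi_j(y')\|^2\le\|y_s-y_s'\|^2.\tag{2.5}$$

**Lemma 2.2.** *Let $y$ be a companion on a quiet interval $[s,t]$, and let $s\le i\le t$. Then*
$$\sum_{j=s}^t\|\xi_j(y)\|^2\le K,\tag{2.6}$$
$$\max_{i\le j\le t}d_j(y)^2+\sum_{j=i}^{t-1}\|\xi_{j+1}(y)-\xi_j(y)\|^2\le K\big(d_i(y)^2+T^{-1}\big).\tag{2.7}$$
*Moreover, if $\mathcal I=[n-T,n]$ and $(n-T,n)$ contains at most $k$ elements of $E$, then*
$$\rho(x_n)\le K\,T^{-2^{-k-2}},\tag{2.8}$$
*with $K$ independent of $k$.*

*Proof.* We have $\|y_j-z\|\le4$. By (2.3),
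$$\|y_{j+1}-z\|^2\le\|y_j-z\|^2-\kappa\|\xi_j\|^2+K/T.$$
Summation gives (2.6).

For $j<t$, put $D=U_{q_j}y_j-y_j$, $D'=U_{q_j}y_{j+1}-y_{j+1}$ and $\xi'=\xi_{q_j}(y_{j+1})$. Applied to $y_{j+1}$ and $y_j$, inequality (2.3) reads
$$\|\gamma_jD'+h_j\|^2\le\|\gamma_jD+h_j\|^2-\kappa\|\xi'-\xi_j\|^2.$$
Since $\|D'-D\|\le\sqrt3\|\xi'-\xi_j\|$, Young's inequality yields
$$\|D'\|^2+\kappa\|\xi'-\xi_j\|^2\le d_j^2+KT^{-2}.$$
By (2.2), $\|\xi_{j+1}-\xi'\|\le K\|\xi_{j+1}\|/T$. Hence
$$d_{j+1}^2+\kappa\|\xi_{j+1}-\xi_j\|^2\le d_j^2+KT^{-2}+KT^{-1}\|\xi_{j+1}\|^2.$$
Summing and using (2.6), we obtain (2.7).

Now take $y=x$. Telescoping $\|\xi_j\|^2$ and using the Cauchy–Schwarz inequality with (2.6) and (2.7), we get
$$\rho(x_t)^2\le K\big(\rho(x_i)+T^{-1/2}\big).$$
Put $\sigma_j=\rho(x_j)+T^{-1/2}$. The choice $i=s$ gives $\sigma_t\le K\sqrt{\sigma_s}$. Choosing instead the smallest term in (2.6) gives $\sigma_t\le K(t-s)^{-1/4}$.

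For (2.8), we may suppose that there are exactly $k$ elements. They divide $\mathcal I$ into $k+1$ quiet intervals. At the end of the longest one, $\sigma\le K((k+1)/T)^{1/4}$. At most $k$ intervals follow it, so
$$\sigma_n\le K^2\big((k+1)/T\big)^{2^{-k-2}}\le2K^2T^{-2^{-k-2}}.\qquad\square$$

To account for the positions of the jumps, define, for $M>0$,
$$\Theta_t(M)=\inf_{y\in H}\big(\|x_t-y\|+M\rho(y)\big).$$
This function is nondecreasing and at most $1$. It satisfies $\Theta_t(2M)\le2\Theta_t(M)$ and $\rho(x_t)\le K\Theta_t(1)$.

**Lemma 2.3.** *Let $[s,t]\subset\mathcal I$, $g=t-s\ge1$ and $M\in\mathbf N$.*

(i) *We have $\Theta_t(M)\le K\Theta_s(\max\{M,g\})+Kg/T$.*

(ii) *If $[s,t]$ is quiet and $M^2\le\min\{2g,\sqrt T\}$, there is an integer $m$ with $\max\{\sqrt g,M^2/2\}\le m\le g$ such that*
$$\Theta_t(M)\le KM\log T\,\Big(\frac{\Theta_s(m)}{\sqrt m}+T^{-1/4}\Big).$$

*Proof.* Part (i) follows from $\|x_{j+1}-y\|\le\|x_j-y\|+\sqrt3\rho(y)+4/T$.

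For (ii) we use the elementary inequality
$$\|\zeta_t\|\le\Big(\frac1m\sum_{j=t-m}^{t-1}\|\zeta_j\|^2\Big)^{1/2}+\Big(m\sum_{j=t-m}^{t-1}\|\zeta_{j+1}-\zeta_j\|^2\Big)^{1/2},\tag{2.9}$$
which follows by telescoping from the smallest $\zeta_j$.

Choose integers
$$\big\lceil\max\{\sqrt g,M^2/2\}\big\rceil=m_0<\dots<m_b=\min\{g,\lceil\sqrt T\rceil\}$$
with $m_{l+1}\le2m_l$ and $0\le b\le K\log T$. Put $a_l=\Theta_s(m_l)+m_lT^{-1/2}$, so that $a_l\le3$ and $a_{l+1}\le2a_l$. Start a companion $y^l$ at a point satisfying
$$\|x_s-y_s^l\|+m_l\rho(y_s^l)\le a_l.$$
By (2.7),
$$\max_jd_j(y^l)^2+\sum_{j=s}^{t-1}\|\xi_{j+1}(y^l)-\xi_j(y^l)\|^2\le K(a_l/m_l)^2.\tag{2.10}$$
Therefore (2.5), (2.10) and (2.9) with $m=m_l$ give
$$\|\xi_t(y^l)-\xi_t(y^{l+1})\|\le Ka_l/\sqrt{m_l},\qquad l<b.$$

We also have $\|\xi_t(y^b)\|\le Ka_b/\sqrt{m_b}$. If $m_b=g$, this follows from (2.10) by telescoping from $s$. Otherwise $a_b\ge1$, and it follows from (2.6), (2.9) and (2.10). Thus
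$$\rho(y_t^0)\le K\Sigma,\qquad\text{where }\Sigma=\sum_{l=0}^b\frac{a_l}{\sqrt{m_l}}.$$

We claim that $\Theta_t(M)\le KM\Sigma$. If $M^2/2\ge\sqrt g$, then $m_0\le M^2$ and $\|x_t-y^0_t\|\le a_0\le M\Sigma$, which proves the claim.

Otherwise $m_0=\lceil\sqrt g\rceil$. By (2.5), some $i\in[s,s+g/2]$ satisfies $\|\xi_i(x)-\xi_i(y^0)\|\le Ka_0/\sqrt g$. By (2.10), $d_i(x)\le Ka_0/m_0$. Apply (2.7) to $x$ from this index on, and then apply (2.9), with $m=\lceil m_0/2\rceil$, to $\xi_j(x)-\xi_j(y^0)$. This gives $\|\xi_t(x)-\xi_t(y^0)\|\le Ka_0/\sqrt{m_0}$. Hence $\rho(x_t)\le K\Sigma$, and the claim holds again.

Finally, $a_l/\sqrt{m_l}\le\Theta_s(m_l)/\sqrt{m_l}+2T^{-1/4}$. Taking the largest term of $\Sigma$ proves (ii). □

We call the data *linear* if $C=H$ is finite-dimensional, $S$ and $A$ are linear, and $F(x,y)=\langle Bx,y-x\rangle$ with $B$ linear and monotone. Then $0\in\Omega$ and $T_r=(I+rB)^{-1}$.

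Fix two points $v_0,v_1\in\Pi$ that differ in exactly one coordinate. They may be arbitrarily close, and the constants in the examples may depend on them. Write $\Phi_i=\frac12(I+U_{v_{i\bmod2}})$.

**Lemma 2.4.** *There is $\varepsilon_0>0$ with the following property. Let $g_0,\dots,g_k$ be positive integers with $k\ge1$ and $g_k=1$. Let $0<\theta_0\le\dots\le\theta_k=\theta_{k+1}\le\varepsilon_0$, and suppose that*
$$\eta_i:=\theta_i^2g_i+\theta_{i+1}^2\min\{g_i,1/\theta_i\}\le\varepsilon_0,\qquad0\le i\le k.$$
*Then there are linear data and a unit vector $e$ such that $\|\Phi_1e-e\|\le K\theta_0^2$ and*
$$\rho\big(\Phi_{k-1}^{g_{k-1}}\cdots\Phi_0^{g_0}e\big)\ge\prod_{i=0}^k\chi_i.$$
*Here $\chi_i\ge\kappa\min\{1,\theta_ig_i\}$ for all $i$, and $\chi_i\ge1-K\eta_i$ whenever $\theta_ig_i\ge4\pi$.*

*Proof.* **Step 1: the space.** For each $i$ we choose a Euclidean space $Y_i$, orthonormal vectors $e_i,e_{i+1}\in Y_i$, and a skew operator $J_i$ on $Y_i$ with $\|J_i\|\le\theta_i$.

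If $\theta_ig_i<4\pi$, let $Y_i$ be a plane and put $J_ie_i=\varphi e_{i+1}$, $J_ie_{i+1}=-\varphi e_i$, where $\varphi=\theta_i/(4\pi)$.

Otherwise put $q=\lfloor\theta_ig_i/(4\pi)\rfloor$ and regard $Y_i=\mathbf C^{2q}$ as a real space. Let
$$J_i=\operatorname{diag}\big(2\pi\sqrt{-1}\,l/g_i\big)_{l=1}^{2q},\qquad e_i=\frac{(1,\dots,1)}{\sqrt{2q}},\qquad e_{i+1}=\exp(g_iJ_i/2)e_i.$$
The coordinates of $e_{i+1}$ alternate in sign, so $e_{i+1}\perp e_i$.

Let $H$ be the orthogonal sum of the lines $\mathbf Re_0,\dots,\mathbf Re_{k+1}$ and the spaces $Y_i\ominus\operatorname{span}\{e_i,e_{i+1}\}$. Let $P_i$ be the projection onto $Y_i$, and extend $J_i$ by zero. Put
$$L=\sum_{i=0}^k\theta_i^2P_i,\qquad|x|_L^2=\langle Lx,x\rangle,\qquad J^\nu=\sum_{i\equiv\nu\ (\mathrm{mod}\ 2)}J_i\quad(\nu=0,1).$$
Then $\|J^\nu x\|\le|x|_L$ and $\|L\|\le2\varepsilon_0^2$.

**Step 2: the data.** Let $\mu_0,\mu_1$ be the values of the coordinate in which $v_0,v_1$ differ. Let $J(\mu)$ be the affine function with $J(\mu_\nu)=J^\nu$, and let $J'$ be its slope. Choose $b\ge2$, depending only on $\mu_0,\mu_1$, such that $\|J(0)x\|$ and $\|J'x\|$ are at most $(b-1)|x|_L$. Put
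$$\ell=(2+4\alpha)b^2,\qquad G(\mu)=\ell(1+\mu)L-J(\mu),\qquad Z=\ell L-J'.$$
Take $\varepsilon_0$ so small that $\ell(1+\mu_\nu)\|L\|^{1/2}\le1$ for $\nu=0,1$. Each $X\in\{G(0),G(\mu_0),G(\mu_1),Z\}$ then satisfies
$$\|Xx\|,\ \|X^*x\|\le b|x|_L,\qquad\langle Xx,x\rangle\ge\ell|x|_L^2,\qquad\|X\|\le\tfrac12.$$
Consequently,
$$\max\big\{\|(I-X)x\|^2,\ \|(I+X)^{-1}x\|^2\big\}\le\|x\|^2-2|x|_L^2.\tag{2.11}$$
For the inverse, write $x=y+Xy$ and use $|x|_L\le2|y|_L$.

If the varying coordinate is $\lambda$, take $F=0$, $S=I-G(0)$ and $A=S^{-1}Z$. Then $\|Ax\|\le2b|x|_L$ and
$$\langle Ax,x\rangle=\langle Zx,x\rangle+\langle Ax,G(0)^*x\rangle\ge(\ell-2b^2)|x|_L^2\ge\alpha\|Ax\|^2.$$
In this case $U_{v_\nu}=I-G(\mu_\nu)$.

If the varying coordinate is $r$, take $A=0$, $S=(I+G(0))^{-1}$ and $B=ZS$. For $y=Sx$,
$$\langle Bx,x\rangle=\langle Zy,y+G(0)y\rangle\ge(\ell-b^2)|y|_L^2\ge0.$$
In this case $U_{v_\nu}=(I+G(\mu_\nu))^{-1}$.

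In both cases (2.11) shows that $S$ is nonexpansive and that
$$\|\Phi_\nu x\|^2\le\|x\|^2-|x|_L^2.\tag{2.12}$$
Taylor's formula and the identity $(I+G)^{-1}=I-G+G(I+G)^{-1}G$ give
$$\big|\langle(\Phi_\nu-\exp(J^\nu/2))x,y\rangle\big|\le K|x|_L|y|_L.\tag{2.13}$$
Put $e=e_0$. Since $J^1e=0$ and $Le=\theta_0^2e$, we have $\|\Phi_1e-e\|\le K\theta_0^2$.

**Step 3: factorization.** The operator $L$ is scalar on each summand of $H$. Hence both $Y_i$ and $Y_0+\dots+Y_i$ reduce $\Phi_i$. Put
$$y_0=e,\qquad y_{i+1}=\Phi_i^{g_i}y_i,\qquad\chi_i=\langle\Phi_i^{g_i}e_i,e_{i+1}\rangle.$$
By induction, $y_{i+1}\in Y_0+\dots+Y_i$ and $P_iy_i=\langle y_i,e_i\rangle e_i$. Thus $\langle y_{i+1},e_{i+1}\rangle=\chi_0\cdots\chi_i$. Since $y_k\perp e_{k+1}$ and $g_k=1$,
$$\rho(y_k)\ge\|\Phi_ky_k-y_k\|\ge\chi_0\cdots\chi_k.$$

**Step 4: the factors.** Fix $i$ and write $g=g_i$.

Suppose first that $\theta_ig\ge4\pi$. Put $\zeta_j=\Phi_i^je_i$ and $\zeta_j'=\exp(jJ_i/2)e_i$. Parseval's identity on $\mathbf Z/2g\mathbf Z$ gives
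$$\sum_{j=1}^g\langle\zeta'_j,e_l\rangle^2\le g/q\le8\pi/\theta_i,\qquad l=i,\ i+1.$$
Hence $\sum_{j=1}^g|\zeta'_j|_L^2\le K\eta_i$. By (2.12), $\sum_{j<g}|\zeta_j|_L^2\le1-\chi_i^2\le2(1-\chi_i)$. Telescoping $\langle\zeta_j,\zeta_j'\rangle$ and using (2.13), we find
$$1-\chi_i\le K\sum_{j<g}|\zeta_j|_L|\zeta'_{j+1}|_L\le K\sqrt{\eta_i(1-\chi_i)}.$$
Therefore $\chi_i\ge1-K\eta_i$, which is at least $1/2$ for small $\varepsilon_0$.

Suppose next that $\theta_ig<4\pi$. In the basis $e_i,e_{i+1}$, either formula for $U_{v_\nu}$ gives
$$\Phi_i|_{Y_i}=\begin{pmatrix}c_1&-c\\c&c_2\end{pmatrix},\qquad\frac\varphi5\le c\le\frac\varphi2,\qquad1-K\theta_{i+1}^2\le c_1,c_2\le1.$$
The first coordinate of $\Phi_i^je_i$ falls by at most $K\theta_{i+1}^2+\varphi/2$ in one step. We have $\varphi g<1$ and $\theta_{i+1}^2g\le4\pi\eta_i$. So, for small $\varepsilon_0$, this coordinate is at least $1/4$ for $j\le g$, and $c_2^{\,j}\ge1/2$ for $j\le g$. It follows that
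$$\chi_i=c\sum_{j<g}c_2^{\,g-1-j}\langle\Phi_i^je_i,e_i\rangle\ge\varphi g/40.\qquad\square$$

## 3. Main results

For $E\subset\mathbf N$, let $R_E(N)$ be the supremum of $\rho(x_N)$ over all normalized problems and all parameters satisfying (2.1) and
$$\alpha_j\le1/j\quad(j\ge1),\qquad\delta_j\le1/j\quad(j\ge2,\ j\notin E).\tag{3.1}$$

A *chain* of length $k\ge0$ is a sequence $\mathbf s=(s_1<\dots<s_k)$ of elements of $E$ smaller than $N$. Put $s_{k+1}=N$ and $g_i=s_{i+1}-s_i$, and define
$$m_0=\sqrt N,\qquad m_i=\operatorname{median}\{\sqrt{g_i},\ \sqrt{m_{i-1}},\ g_i\},\tag{3.2}$$
$$\psi(\mathbf s)=\frac1{\sqrt{m_k}}\prod_{i=1}^k\min\Big\{1,\frac{m_i}{\sqrt{m_{i-1}}}\Big\}.\tag{3.3}$$
Thus each jump replaces $m$ by its square root, clipped to $[\sqrt{g_i},g_i]$. Let $\Psi_E(N)$ be the maximum of $\psi(\mathbf s)$ over chains of length at most $3\log\log N$.

**Theorem 3.1.** *There are $K$ and $N_0$, depending only on $\alpha,\tau,\Pi$, such that for every $E\subset\mathbf N$ and every $N\ge N_0$,*
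$$(\log N)^{-K}\,\Psi_E(N)\le R_E(N)\le e^{K(\log\log N)^2}\,\Psi_E(N).$$
*Moreover, every chain of length $k$ satisfies*
$$R_E(N)\ge\kappa^{k+1}\psi(\mathbf s).\tag{3.4}$$
*The lower bounds hold already for linear data, with either one of $\{\lambda_n\},\{r_n\}$ constant and the other taking at most two values.*

*Proof.* **Step 1: a variational form of $\psi$.** We show that (3.2) maximizes (3.3) among all choices $m_i\in[\sqrt{g_i},g_i]$, $1\le i\le k$. Put
$$W_k(m)=m^{-1/2},\qquad W_{i-1}(m)=\max_{\sqrt{g_i}\le m'\le g_i}\min\{1,m'/\sqrt m\}\,W_i(m').$$
Each $W_i(m)$ is nonincreasing, and each $\sqrt m\,W_i(m)$ is nondecreasing. So the expression being maximized is nondecreasing for $m'\le\sqrt m$ and nonincreasing for $m'\ge\sqrt m$. The median is therefore optimal.

**Step 2: the upper bound.** Let $N$ be large, and use Lemma 2.3 with $T=N$ and $\mathcal I=[\lceil N/2\rceil,N]$. Put $D=\lfloor N/\log N\rfloor$. Consider integers $t,M$ with $N/2+D\le t\le N$ and $4\le M\le N^{1/4}$. There are three cases.

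*Case 1: $E$ meets $[t-M^2,t-M]$.* Let $s$ be the least element of the intersection, and put $m=t-s$. Then $M\le m\le M^2$, and Lemma 2.3(i) gives
$$\Theta_t(M)\le\Lambda\max\Big\{\Theta_s(m)\min\{1,M/\sqrt m\},\ MN^{-1/4}\Big\},\tag{3.5}$$
where $\Lambda=K\log N$.

*Case 2: Case 1 fails, but $E$ meets $[t-D,t-M]$.* Let $s$ be the greatest element of this intersection. The interval $[s,t-M]$ is quiet, and its length $g$ satisfies $g\ge M^2/2$ and $M^2<t-s\le2g$. Apply Lemma 2.3(ii) to it, obtaining an integer $m'$, and apply Lemma 2.3(i) to $[t-M,t]$. Then (3.5) holds with $m=\min\{2m',t-s\}$. Moreover,
$$\max\{M^2,\sqrt{t-s}\}\le m\le t-s.$$

*Case 3: $E$ misses $[t-D,t-M]$.* Apply (2.8) to this interval, with $k=0$ and with $D-M$ in place of $T$. It gives $\rho(x_{t-M})\le KD^{-1/4}$. By Lemma 2.3(i), $\Theta_t(M)\le\Lambda MN^{-1/4}$.

Start at $(t,M)=(N,4)$ and repeatedly move from $(t,M)$ to $(s,m)$. Stop, without moving, if $M>N^{1/4}$, if Case 3 occurs, or if the maximum in (3.5) is its second entry. Since $\Theta_t\le1$, the last pair satisfies
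$$\Theta_t(M)\le\Lambda\min\{1,MN^{-1/4}\}.\tag{3.6}$$

To count the moves, consider two consecutive ones, $(t,M)\to(s,m)\to(s'',m'')$. We have $M\le m\le m''$. If either move is in Case 2, then $m''\ge M^2$. If both are in Case 1, the minimality of $s$ gives $m+m''=t-s''>M^2$. Thus $m''\ge M^2/2$ in all cases.

After $2i$ moves, therefore, $M\ge2^{2^i+1}$. The number $k$ of moves is at most $2\log_2\log_2N-2\le3\log\log N$. In particular, for large $N$ all visited times are at least $N-kD\ge N/2+D$, as required.

List the visited pairs in reverse order as $(s_1,m_1),\dots,(s_k,m_k),(N,4)$. The $s_i$ form a chain, and $m_i\in[\sqrt{g_i},g_i]$. By (3.5), (3.6) and Step 1,
$$\rho(x_N)\le K\Theta_N(4)\le K\Lambda^{k+1}\psi(\mathbf s).$$
This proves the upper bound.

**Step 3: the lower bound.** It suffices to prove (3.4). We first reduce to chains for which (3.2) is strictly decreasing.

Suppose that $m_i\ge m_{i-1}$, and delete $s_i$. If $i=1$, Step 1 shows that $\psi$ does not decrease. If $i\ge2$, the merged gap is $g=g_{i-1}+g_i\le2m_i^2$. Assign to it the number $\max\{m_i,\sqrt g\}\le\sqrt2\,m_i$. By Step 1, $\psi$ decreases by a factor of at most $2^{1/4}$. Recompute (3.2) and repeat. At most $k$ deletions occur, so we may assume that $m_0>\dots>m_k$.

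Put $g_0=N$ and $g_{k+1}=m_{k+1}=1$. For a small constant $\varepsilon>0$, let
$$\theta_0=\frac\varepsilon{m_0},\qquad\theta_i=\frac{\varepsilon}{\max\{m_i,\sqrt{m_{i-1}}\}}\quad(1\le i\le k+1).$$
This sequence is nondecreasing, and $\theta_i^2g_i\le\varepsilon^2$. For $i\ge1$, either $m_i=g_i$ or $m_i\ge\sqrt{m_{i-1}}$. Hence $\min\{g_i,1/\theta_i\}\le m_i/\varepsilon$ for all $i\ge0$, and so $\eta_i\le2\varepsilon$.

Lemma 2.4, with $k+1$ in place of $k$, now gives linear data such that
$$\rho\big(\Phi_k^{g_k}\cdots\Phi_0^{g_0}e\big)\ge\prod_{i=0}^{k+1}\kappa\min\{1,\theta_ig_i\}\ge(\kappa\varepsilon)^{k+2}\psi(\mathbf s).$$
Let $p_j=v_0$ before $s_1$, and switch between $v_0$ and $v_1$ at $s_1,\dots,s_k$. Take $f=0$, $\beta_j=\gamma_j=(1-\alpha_j)/2$ and $x_1=\Phi_0^{N-s_1+1}e$. Then
$$x_N=\prod_{j<N}(1-\alpha_j)\cdot\Phi_k^{g_k}\cdots\Phi_0^{g_0}e.$$
Choosing $\alpha_j=0$ for $j<N$ proves (3.4). □

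The fixed choice $\alpha_j=1/((j+2)\log(j+2))$, which has a divergent sum, costs only a further factor $K\log N$ in the lower bound.

We now drop the quantitative assumption (3.1). Call $E$ *removable* if the following holds: whenever the parameters satisfy (2.1), $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\delta_n\to0$ as $n\to\infty$ outside $E$, we have $\rho(x_n)\to0$ uniformly over normalized problems.

For $\omega:\mathbf N\to\{1,2,\dots\}$, call $E$ *$\omega$-sparse* if, for every $T$, any $T$ consecutive integers include at most $\omega(T)$ elements of $E$.

**Theorem 3.2.** *Every $\omega$-sparse set is removable if and only if*
$$\sup_{T\ge2}\big(\log_2\log T-\omega(T)\big)=\infty.\tag{3.7}$$
*If (3.7) fails, uniform convergence fails already for linear data, constant mappings $f$ and a nonincreasing sequence $\{\alpha_n\}$.*

*Proof.* Let $E$ be $\omega$-sparse and fix $T\ge2$. For all large $n$, condition (2.4) holds on $[n-T,n]$. By (2.8), every normalized problem then satisfies
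$$\rho(x_n)\le K\exp\big(-2^{-\omega(T)-2}\log T\big).$$
Under (3.7), the right side can be made arbitrarily small by the choice of $T$.

Conversely, suppose that $\log T\le b\,2^{\omega(T)}$ for all $T$. Let $Q\ge e^b$ be a large power of $2$, and put
$$t_i=2^iQ^{2^i+1},\qquad\text{so that}\qquad t_i/t_{i-1}^2=2^{2-i}/Q.$$
For $k\ge1$, apply Lemma 2.4 with
$$\theta_i=8\pi/t_{k-i}\quad(i\le k),\qquad g_i=t_{k-i}-t_{k-i-1}\quad(i\le k-2),\qquad g_{k-1}=t_1,\qquad g_k=1.$$
Here $\eta_i\le K2^{i-k}/Q$, and $\theta_ig_i\ge4\pi$ for $i<k$. For large $Q$ we have $\prod_{i<k}\chi_i\ge1/2$. Thus
$$\rho(y^{(k)})\ge\kappa Q^{-2},\qquad\text{where }y^{(k)}=\Phi_{k-1}^{g_{k-1}}\cdots\Phi_0^{g_0}e.\tag{3.8}$$

Put $n_0=1$, and choose powers of two $n_k$ such that
$$n_k-t_k-n_{k-1}\ge\max\{t_k^2,\ \exp(b\,2^{k^2})\}.$$
Let $E$ be the union of the blocks $\{n_k-t_i:1\le i\le k\}$, $k\ge1$.

We check that $E$ is $\omega$-sparse. Suppose that $T$ consecutive integers include $l\ge2$ elements of $E$. If these lie in one block, then $T\ge t_l/2\ge\exp(b2^l)$. If they lie in several blocks, the last of which is the $k$th, then $l\le k^2$ and $T\ge\exp(b2^{k^2})$. In both cases $l\le\omega(T)$.

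Let $p_j$ switch between the two fixed parameter points at every element of $E$. Put
$$\alpha_j=t_k^{-3/2},\qquad\beta_j=\gamma_j=(1-\alpha_j)/2\qquad(n_{k-1}\le j<n_k).$$
These parameters meet the requirements in the definition of removability.

Fix $k$, and label the two parameter points so that $v_1$ is used on $[n_{k-1},n_k-t_k)$. Take the data of (3.8), with $x_1=e$ and $f\equiv e$. On this interval,
$$\|x_{j+1}-e\|\le(1-t_k^{-3/2})\|x_j-e\|+Kt_k^{-2}.$$
Its length is at least $t_k^2$, so $\|x_{n_k-t_k}-e\|\le Kt_k^{-1/2}$. During the next $t_k$ steps, the viscosity term moves the iterate by at most $2t_k^{-1/2}$ in total. Hence $\|x_{n_k}-y^{(k)}\|\le Kt_k^{-1/2}$, and
$$\rho(x_{n_k})\ge\kappa Q^{-2}-Kt_k^{-1/2}.$$
The right side has a positive limit, so $E$ is not removable. □

## 4. Applications

Define the *optimal exponent* of $E$ by
$$\operatorname{ex}(E)=\liminf_{N\to\infty}\frac{\log(1/R_E(N))}{\log N}.$$
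In this section, constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may also depend on $k$ or $q$.

**Theorem 4.1.** (i) *For each fixed $k\ge0$,*
$$\sup_{|E|\le k}R_E(N)\asymp N^{-2^{-k-2}}\qquad(N\to\infty).$$
(ii) *For each integer $q\ge2$, the set of $q$th powers has optimal exponent $(q-1)/(8q)$.*

*Proof.* (i) The upper bound is (2.8) with $T=\lfloor N/2\rfloor$. For the lower bound, use (3.4) and the variational form of $\psi$, with $m_i=g_i=\lceil N^{2^{-i-1}}\rceil$.

(ii) An interval ending at $N$, of suitable length $T\asymp N^{1-1/q}$, contains at most one $q$th power. So (2.8) gives $R_E(N)\lesssim T^{-1/8}$.

Conversely, take $s_1=l^q$, $s_2=(l+1)^q$ and $N=s_2+\lceil g_1^{1/4}\rceil$. Choose $m_1=\sqrt{g_1}\gtrsim N^{1/4}$ and $m_2=g_2$. Then $\psi(\mathbf s)\gtrsim g_1^{-1/8}\asymp N^{-(q-1)/(8q)}$, and (3.4) applies. □

The next result shows that the arrangement of the jumps matters, and not only their number.

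**Theorem 4.2.** (i) *Let $k\ge1$, and let $E_k$ be the set of positive integers with at most $k$ ones in their binary expansion. Then $E_k$ is removable and $\operatorname{ex}(E_k)=2^{-2k-1}$. In particular, the numbers $2^i+2^j$ have optimal exponent $1/32$.*

(ii) *The set $E=\{2^i-2^j:i>j\ge0\}$ is not removable, and $\limsup_NR_E(N)>0$.*

*Proof.* (i) We first show that, uniformly in $n\ge T$, the translate $E'=(E_k-n+T)\cap\mathbf N$ satisfies
$$\Psi_{E'}(T)\lesssim T^{-2^{-2k-1}}.\tag{4.1}$$
After translating back, a chain becomes $s_1<\dots<s_c<n$ in $E_k$, with $m_0=\sqrt T$. Put
$$W_i=m_c^{-1/2}\prod_{h=i+1}^c\min\{1,m_h/\sqrt{m_{h-1}}\}.$$
Write $n=2^{b_1}+2^{b_2}+\cdots$ with $b_1>b_2>\cdots$. Let $l$ be the smaller of $k$ and the number of terms. For $j\le l$, let $n_j$ be the $j$th partial sum, and let $i(j)$ be the number of chain points below $n_j$. No element of $E_k$ lies in $(n_j-2^{b_j-k},n_j)$. Hence
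$$m_{i(j)}\gtrsim2^{b_j/2}\qquad\text{if }i(j)\ge1.\tag{4.2}$$

Put $\epsilon_j=4^{j-k-1}$. We prove by downward induction that $W_{i(j)}\lesssim m_{i(j)}^{-\epsilon_j}$. The interval $[n_l,n)$ contains at most one element of $E_k$, so $W_{i(l)}\le m_{i(l)}^{-1/4}$. This starts the induction.

The step from $j+1$ to $j$ is immediate if $i(j)=i(j+1)$. Otherwise put $i=i(j)$ and $X=2^{b_{j+1}}$. Then $m_{i+1}\le n-n_j<2X$, and (4.2) gives
$$W_i\lesssim\min\{1,X/\sqrt{m_i}\}\,X^{-\epsilon_{j+1}/2}\le m_i^{-\epsilon_{j+1}/4}=m_i^{-\epsilon_j}.$$
Since $\psi(\mathbf s)\le W_{i(1)}$ and $m_{i(1)}\gtrsim\sqrt T$, we obtain (4.1).

Taking $n=T$ and using Theorem 3.1 gives $\operatorname{ex}(E_k)\ge2^{-2k-1}$.

For removability, fix $T$ and let $n$ be large. After reindexing, $x_{n-T+1},\dots,x_n$ is a normalized run that satisfies (3.1) for $E'$. By Theorem 3.1 and (4.1), $\rho(x_n)\le T^{-2^{-2k-1}+o(1)}$, where $o(1)$ refers to $T\to\infty$ and is uniform in $n$ and in the problem. Thus $E_k$ is removable.

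For the reverse bound on the exponent, put $G_j=2^{4^{k+1-j}b}$ for $1\le j\le k+1$, where $b\in\mathbf N$ is large. Let $n_j=G_1+\dots+G_j$ and $N=n_{k+1}$. Consider the chain
$$n_1,\quad n_2-G_2/2,\quad n_2,\quad\dots,\quad n_k-G_k/2,\quad n_k.$$
For $2\le j\le k$, assign the numbers $G_j/2$ and $\sqrt{G_j/2}$, in this order, to the two gaps preceding $n_j$. Assign $G_{k+1}$ to the last gap. Every minimum in (3.3) is then bounded below by an absolute constant. Hence
$$\psi(\mathbf s)\gtrsim G_{k+1}^{-1/2}\asymp N^{-2^{-2k-1}},$$
and (3.4) completes the proof of (i).

(ii) In the proof of Theorem 3.2, all $n_k$ and $t_i$ are powers of two. The nonremovable set constructed there is therefore contained in $E$, so $E$ is not removable.

Finally, take the data of (3.8), with $f=0$, $x_1=\Phi_0e$, $\beta_j=\gamma_j$, and $\alpha_j=0$ for $j<t_k$. Starting from $v_0$, switch the parameter at the points $t_k-t_i\in E$, $1\le i<k$. Then $x_{t_k}=y^{(k)}$, so $R_E(t_k)\ge\kappa Q^{-2}$ for every $k$. □

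**Remark 4.3.** Theorem 3.1 determines the optimal exponent of every set $E$, and so decides exactly which sets admit a polynomial rate under (3.1). Because of its subpolynomial error factor, it does not decide the removability of every individual set. That question remains open.
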